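# Competitive Distributed Sensing of a Static Parameter Using Multiscale Value-of-Information Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sensing network can save communication by letting an agent broadcast only when the *Value of Information* (VoI) of its measurements exceeds a threshold. This paper bounds what such a local test loses against the best protocol that could be designed for the same network. The parameter is static, and the measurements are independent given the parameter. The prior and likelihoods are commonly known, and the order-two Rényi information in the data is at most $L<\infty$. They are otherwise arbitrary. Each broadcast has price $\lambda$ regardless of length, and silent slots are free. Error is the expected Kullback–Leibler divergence between the centralized and shared posteriors, summed over $T$ steps.

It is shown that VoI censoring, with a posterior that accounts for silence and a threshold that follows a dyadic pattern, has total cost $O((L+n)n^3)(\mathrm{OPT}+\lambda)$. Here OPT is the optimum over all interactive protocols, and $n$ is logarithmic in $T$, $L$ and $1/\lambda$. For a finite parameter set $\Theta$ one can take $L=\log|\Theta|$, so the ratio is independent of the number of agents. If the measurement alphabets are also finite, the algorithm runs in polynomial time. In contrast, every fixed threshold loses a factor $\Omega(T^{1/3})$ on a model with two hypotheses.

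*Key words:* Censoring, Bayesian Parameter Estimation, Value of Information, Competitive Analysis

## 1 INTRODUCTION

Agents that estimate a common parameter must decide repeatedly whether their latest measurements justify a transmission. The best decision depends on what the others know, on what will be measured later, and on what listeners will infer if nothing is sent. An optimal protocol may therefore be complicated. It may send a nearly worthless message because that message identifies who should speak next. It may also convey most of its information through silence.

Mu, Chowdhary and How [1] proposed a much simpler rule, VoI based Distributed Sensing (VoIDS). Each agent computes how far its buffered measurements would move the shared posterior, and broadcasts if the movement exceeds a threshold. Their adaptive variant, A-VoIDS, adjusts the threshold to fill the available bandwidth. The aim is for communication to depend on how many agents have something useful to say, and not on the size of the network.

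The analysis in [1] concerns identically distributed measurements from an exponential family. For $N$ agents and threshold $V$ it gives the error bound $N^2V$, together with convergence statements. It does not compare censoring with other protocols. This leaves open whether a local VoI test can approach the best tradeoff between accuracy and communication, and how its threshold should be chosen.

### 1.1 Related Work on Guarantees for Censoring

Censoring was developed for detection with a fusion center [2,3] and for message passing [4]. Divergence-based triggers have since been used in distributed filters [5,6]. Optimality of threshold triggers has been studied mainly for one sensor observing a Gauss–Markov process [7,8].

Approximation guarantees are known when a central planner selects measurements. For conditionally independent measurements, greedy selection is near-optimal among fixed subsets [9]. Chen et al. [10] compare it with adaptive selection under a separability condition on the noise. In those problems the planner pays for every measurement it inspects, and only final accuracy matters. Here all agents inspect their data for free, their silence is informative, and error is charged at every step.

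Closest in its use of information theory is the work of Kong and Schoenebeck [11]. They show that if each of $N$ conditionally independent signals has remaining value at most $V$, then at most $NV$ nats remain to be aggregated. They also bound the length of a conversation by the information it gains. That counting argument is used in Lemma 4.

The proofs use Jayram's Hellinger inequality [12], which Braverman et al. [13] applied to distributed estimation. Weighing a transmission price against waiting time is familiar from the acknowledgment problem [14], and a similar dyadic pattern occurs in universal restart schedules [15].

### 1.2 Motivation and Contribution

This paper presents Multiscale VoIDS (M-VoIDS), which lowers the common threshold to $\lambda/2^j$ once every $2^j$ steps, for each scale $j$. Assume a static parameter, conditionally independent measurements with known laws, a finite information bound $L$, and free silent slots (Assumptions 1–3). Write $n$ for the logarithmic parameter in (11). The results are as follows.

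- M-VoIDS has cost $O((L+n)n^3)(\mathrm{OPT}+\lambda)$ (Theorem 2). The competing protocol may use arbitrary messages, signal through silence, and know all future likelihoods. M-VoIDS uses only the likelihoods of steps that have occurred.
- If some protocol achieves a positive error with $K$ expected broadcasts, then M-VoIDS with a suitable price achieves $1+2\delta$ times that error with $O((L+n)n^3(K+1)/\delta^2)$ broadcasts (Corollary 1).
- For finite models these guarantees are attained in polynomial time (Theorem 3).
- Fixed thresholds can lose a factor $\Omega(T^{1/3})$, and a factor $\Omega(L/\log L)$ is unavoidable for M-VoIDS (Theorems 4 and 5).

To our knowledge, this is the first approximation guarantee for a censoring rule against unrestricted protocols with general priors and likelihoods. The main new tool is an exchange argument showing that a transcript which leaves every agent with small VoI can simulate any inexpensive protocol.

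M-VoIDS differs from the algorithms of [1] in more than its threshold. It accounts for silence, polls agents one at a time, and reverses the arguments of the divergence. No guarantee is claimed here for the original algorithms.

Section 2 gives the model and two inequalities. Section 3 defines the VoI test and proves the exchange lemma, which Section 4 extends across time. Section 5 analyzes M-VoIDS, Section 6 gives the lower bounds, and Section 7 concludes.

## 2 BACKGROUND

### 2.1 Bayesian Inference

Let $\theta\in\Theta$ have prior $\pi$. Agent $i\in\{1,\dots,N\}$ observes $X_{i,t}$ at step $t\in\{1,\dots,T\}$. Write $X_{i,\le t}$ for its measurements through step $t$, and $X_{\le t}$ for those of all agents. All spaces are standard Borel, and logarithms are natural unless a base is shown. The letter $C$ denotes absolute constants.

**Assumption 1** The $X_{i,t}$ are independent given $\theta$. Their laws may depend on $i$ and $t$, and a measurement may be empty. At step $t$, all agents know the prior and the measurement laws through step $t$.

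**Assumption 2** The posterior has a density with respect to the prior, and for a known $L<\infty$,

$$\log \mathbb E\left[\frac{dp(\cdot\mid X_{\le T})}{d\pi}(\theta)\right]\le L. \tag{1}$$

The left side is the order-two Rényi divergence of the joint law from the product of its marginals. By data processing, (1) also holds for each $X_{\le t}$. By Jensen's inequality, $I(\theta;X_{\le T})\le L$.

For finite $\Theta$, the expectation in (1) equals $\sum_a\mathbb E[p(a\mid X_{\le T})\mid\theta=a]$, so $L=\log|\Theta|$ is always valid. For the two models tested in [1], it is a geometric sum of squared canonical correlations [16]. This gives $L=\log(1+NT\sigma^2)$ for a Gaussian mean with prior variance $\sigma^2$ and unit noise. It gives $L=\log(1+NT/\beta)$ for a Poisson mean with a Gamma prior of rate $\beta$.

### 2.2 Distributed Inference

**Assumption 3** A protocol may divide each step into any finite number of slots. A broadcast reaches all agents before the next slot and counts as one message, regardless of length. Silence is observable and free. The agents have shared randomness.

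On a connected network, broadcasts can be delivered by fast relaying, as in [1].

A *protocol* assigns each slot to an agent as a function of the transcript so far. That agent uses its own measurements and the transcript to choose a message or remain silent. The transcript records messages, silences and shared coins.

Let $M[t]$ be the transcript after step $t$. The *error* at that step is

$$e_t=\mathbb E\,D_{\rm KL}\big(p(\cdot\mid X_{\le t})\,\|\,p(\cdot\mid M[t])\big)=I(\theta;X_{\le t}\mid M[t]). \tag{2}$$

No other estimate based on $M[t]$ has smaller expected divergence. Put $\mathcal E=\sum_t e_t$, and let $\mathcal K$ be the expected number of broadcasts. The *cost* at price $\lambda>0$ is $\mathcal E+\lambda\mathcal K$. Its infimum over protocols is OPT.

The corresponding quantities for a competitor $\Pi$ are written $e_t^*$, $\mathcal E^*$ and $\mathcal K^*$. A competitor may also use private coins. Disclosing all its coins cannot increase its error, and the bounds of Theorem 2 are affine in its errors and broadcast counts. It therefore suffices to treat deterministic competitors.

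The following property is standard.

**Lemma 1** For a deterministic protocol, the inputs producing a given transcript form a product set over the agents. For a protocol with shared coins, the agents' data are independent given $\theta$ and the transcript.

**Proof** Given the coins and the preceding transcript, each slot imposes a condition on its owner's data alone. Such a condition preserves both product sets and independence. ∎

### 2.3 Two Inequalities for the Hellinger Distance

Let $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Then $H$ is a metric that does not increase under a common Markov kernel, and $H^2\le\min\{D_{\rm KL},\,2\,\mathrm{TV}\}$. For random variables, $H$ refers to their laws.

The first inequality is due to Jayram [12]. Its proof is included in the form needed here.

**Lemma 2** Let $f_A$, for $A\subseteq\{1,\dots,N\}$, be probability densities with $f_Af_B=f_\emptyset f_{A\cup B}$ for disjoint $A,B$. Then

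$$H^2(f_\emptyset,f_{\{1,\dots,N\}})\le4\sum_iH^2(f_\emptyset,f_{\{i\}}).$$

**Proof** Add dummy indices so that $N$ is a power of two, and put $d(A)=H^2(f_\emptyset,f_A)$. For disjoint sets the hypothesis gives $\|\sqrt{f_A}-\sqrt{f_B}\|_2^2=d(A\cup B)$. The Hilbert space inequality $\sum_{a<b}\|x_a-x_b\|^2\le r\sum_{a=1}^r\|x_a\|^2$ then shows that a partition $A_1,\dots,A_r$ satisfies

$$\sum_{a<b}d(A_a\cup A_b)\le r\sum_a d(A_a).$$

A random perfect matching contains each pair with probability $1/(r-1)$. So the sets can be merged in pairs while multiplying $\sum_a d(A_a)$ by at most $r/(r-1)$. Start from singletons and use $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

The second is a three-measure version of a familiar truncation bound (cf. [17]).

**Lemma 3** Let $\mu,\nu\ll Q$ be probability measures with $\mathbb E_\mu[d\mu/dQ]\le A$. For every $B\ge1$,

$$D_{\rm KL}(\mu\|Q)\le\Big(\sqrt{D_{\rm KL}(\nu\|Q)}+\sqrt{2+\log B}\;H(\mu,\nu)\Big)^2+\frac A{\sqrt B}.$$

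**Proof** Let $F(x)=x\log x-x+1$, so that $F(e^a)=\int_0^a we^w\,dw$. For $a\le0$ this is at least $a^2e^a/2$. For $a\ge0$ it is at least $a^2e^a/(a+2)$, because $e^a(a-2)+a+2\ge0$.

At $s^2=x\notin\{0,1\}$, the squared derivative of $s\mapsto\sqrt{F(s^2)}$ is $x\log^2x/F(x)$, which is therefore at most $2+\log_+x$. Hence for $x\le B$ and $y\ge0$,

$$\sqrt{F(x)}\le\sqrt{F(y)}+\sqrt{2+\log B}\,|\sqrt x-\sqrt y|.$$

The case $y>B$ follows from the case $y=B$ by monotonicity.

Take $x=d\mu/dQ$ and $y=d\nu/dQ$. On $\{x\le B\}$ apply Minkowski's inequality in $L^2(Q)$. On $\{x>B\}$ use $F(x)\le x^{3/2}\le x^2/\sqrt B$. ∎

## 3 VALUE OF INFORMATION WITH INFORMATIVE SILENCE

### 3.1 The Metric

Each agent buffers the measurements taken since its last broadcast, and a broadcast discloses the buffer. Given the current transcript $M$, define

$$q=p(\cdot\mid M),\qquad p_i=p(\cdot\mid M,X_{i,\le t}),\qquad v_i=D_{\rm KL}(p_i\|q). \tag{3}$$

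The VoI of agent $i$ is $v_i$.

Let $R_i$ be the set of buffers with which agent $i$ would have stayed silent in all its slots since its last broadcast. Put $\rho_i(\theta)=\mathbb P(R_i\mid\theta)$. Let $w$ be the likelihood of all broadcast measurements, and $w_i$ that of agent $i$'s buffer. Then

$$q\propto\pi\,w\prod_k\rho_k,\qquad p_i\propto\pi\,w\,w_i\prod_{k\ne i}\rho_k. \tag{4}$$

Thus agent $i$ can evaluate $v_i$ without further communication. A buffer enters (4) only through its likelihood, so it is enough to transmit a sufficient statistic.

### 3.2 One Threshold

Fix an integer $n\ge2$ and put $\eta=2^{-n}$. The random choices below use shared coins.

**Algorithm 1** Sweep$(V)$

1. Draw $d$ uniformly from $\{0,\dots,N^22^n-1\}$.
2. Repeat $d$ times:
   - Poll a uniformly random agent $i$.
   - If $v_i>V$, agent $i$ broadcasts and clears its buffer. Otherwise it stays silent.
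   - In either case, all agents update (4).

**Definition 1** A transcript is *$(V,\eta)$-quiet* if $\sum_i\mathbb P\big(H^2(p_i,q)>V\big)\le\eta$. The probabilities are over both the transcript and the data.

**Lemma 4** After Sweep$(V)$, $\sum_i\mathbb P(v_i>V)\le\eta$, so the transcript is $(V,\eta)$-quiet. The expected number of broadcasts in the sweep is at most $(e^--e^+)/V$, where $e^-$ and $e^+$ are the errors before and after it.

**Proof** Imagine running all $N^22^n$ polls. An empty buffer has zero VoI, so there are at most $N$ broadcasts. Poll $d+1$ produces a broadcast with probability $N^{-1}\sum_i\mathbb P(v_i>V\text{ after }d\text{ polls})$. Averaging over $d$ proves the first claim.

By the chain rule, each poll reduces the error by $\mathbb E D_{\rm KL}(q_{\rm new}\|q)$. After a broadcast by agent $i$ we have $q_{\rm new}=p_i$. The reduction is therefore at least $V$ times the probability of a broadcast. ∎

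### 3.3 Single Step Case

The idea is to run a competitor on a *ghost* input that is independent of $\theta$. Real data are then put back wherever this does not change the transcript. If all agents have small VoI, the result has nearly the same joint law with $\theta$ as the real input.

Let $\mathcal Q$ be a deterministic protocol, and let $z,g$ be two inputs. Call agent $i$ *passive* if it never broadcasts on input $g$, and also never broadcasts when $g_i$ alone is replaced by $z_i$. Otherwise call it *active*. Define

$$(z_i',g_i')=\begin{cases}(z_i,g_i)&\text{if $i$ is passive},\\ (g_i,z_i)&\text{if $i$ is active}.\end{cases}$$

Write $s^g(z)=z'$ and $\Phi(z,g)=(z',g')$. For fixed $g$, the map $s^g$ acts on each agent's input separately.

**Lemma 5 (Exchange)** The inputs $s^g(z)$ and $g$ produce the same transcript, and $\Phi$ is a bijection with measurable inverse.

Suppose further that $\theta\sim q$, and that $Z_1,\dots,Z_N$ are independent given $\theta$, with marginal laws $P_i$ and $I(\theta;Z_i)<\infty$. Let $G\sim\prod_iP_i$ be independent of $(\theta,Z)$, and let $b(G)$ be the number of broadcasts of $\mathcal Q$ on $G$. Put $\beta_i=\mathbb P\big(H^2(p(\cdot\mid Z_i),q)>V\big)$. Then

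$$H^2\big((\theta,\Phi(Z,G)),(\theta,Z,G)\big)\le32V\,\mathbb E\,b(G)+16\sum_i\beta_i. \tag{5}$$

**Proof** Let $\tau$ be the transcript on $g$. Agent $i$ is passive exactly when it is silent in $\tau$ and $z_i$ belongs to the $i$th factor of the product set of inputs producing $\tau$. Replacing $g_i$ by $z_i$ for any collection of passive agents therefore preserves $\tau$.

For a set $A$ of agents, let $\sigma_A$ exchange $z_i$ and $g_i$ at the *passive* indices in $A$. By the preceding description, it preserves $\tau$ and the passive set. It is therefore an involution.

On each region where the passive set is constant, $\sigma_A$ is a fixed coordinate exchange mapping that region onto itself. So it preserves $\bar P\times\bar P$, where $\bar P=\prod_iP_i$. The map $\Phi$ is $\sigma_{\{1,\dots,N\}}$ followed by exchanging the two entire inputs. Hence $\Phi$ is also a measure-preserving bijection with measurable inverse.

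Let $\ell_i(\theta,\cdot)$ be the density of $Z_i$ given $\theta$ with respect to $P_i$. Define

$$f_A(\theta,z,g)=\prod_{i\in A}\ell_i(\theta,z_i')\prod_{i\notin A}\ell_i(\theta,z_i).$$

Composing with $\sigma_A$ gives $\prod_{i\in A}\ell_i(\theta,g_i)\prod_{i\notin A}\ell_i(\theta,z_i)$. Thus $f_A$ is a probability density with respect to $q\times\bar P\times\bar P$. These densities satisfy the hypothesis of Lemma 2.

The density of $(\theta,Z,G)$ is $f_\emptyset$, and $f_\emptyset\circ\Phi=f_{\{1,\dots,N\}}$. So the left side of (5) equals $H^2(f_\emptyset,f_{\{1,\dots,N\}})$.

Whether $i$ is active depends only on $z_i$ and $g$. Integrating out the other coordinates of $z$, and then $\theta$, gives

$$H^2(f_\emptyset,f_{\{i\}})=\mathbb E\Big[\mathbf 1\{i\text{ active}\}\,H^2\big(\ell_i(\cdot,Z_i)q,\ \ell_i(\cdot,G_i)q\big)\Big].$$

Given the other ghosts, $Z_i$ and $G_i$ have the same law. Hence $\mathbb P(i\text{ active})\le2\,\mathbb P(i\text{ broadcasts on }G)$. By the triangle inequality, the squared distance inside the expectation is at most $4V$ outside an event of probability at most $2\beta_i$. It is always at most 2. Therefore

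$$H^2(f_\emptyset,f_{\{i\}})\le8V\,\mathbb P(i\text{ broadcasts on }G)+4\beta_i.$$

Lemma 2 now gives (5). ∎

The bound charges nothing for silent slots, however many the competitor uses.

## 4 SIMULATING A COMPETITOR ACROSS TIME

Applying Lemma 5 to the whole history would charge every past broadcast at the current threshold. The next theorem instead charges each block of time at a threshold reached at the end of that block. Earlier quietness conditions need not remain true later.

**Theorem 1** Suppose Assumptions 1–3 hold, $0<\eta\le1/2$, and $0=t_0<t_1<\dots<t_m=t$. Let $M_1,\dots,M_m$ be successive transcripts of one protocol with shared coins, where $M_j$ is taken during step $t_j$ and is $(V_j,\eta)$-quiet.

Let $\Pi$ be any deterministic protocol, with $K_j$ expected broadcasts in steps $(t_{j-1},t_j]$. Put

$$W=\sum_jV_jK_j,\qquad \Delta=768\,mW+64\,m^2\eta,\qquad \Lambda=2+2L+6\log(1/\eta).$$

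Then a transcript $\tau$ can be generated from $M_m$ and independent randomness so that

$$H^2\big((\theta,\tau),(\theta,\Pi(X_{\le t}))\big)\le\Delta. \tag{6}$$

Moreover,

$$I(\theta;X_{\le t}\mid M_m)\le\Big(\sqrt{e_t^*+4\eta}+\sqrt{\Lambda\Delta}\Big)^2+\eta. \tag{7}$$

**Proof** Write $X=X_{\le t}$, and let $P$ be the law of $(\theta,X)$.

*Step 1: limit the competitor's budget.* Charge $V_j$ for each broadcast in block $j$, and let $c=1/(128m)$. Let $\Pi^\circ$ follow $\Pi$, except that a broadcast is replaced by silence if it would raise the total charge above $c$. The rules of $\Pi$ may be extended arbitrarily to histories that it never reaches.

On every input, the charge of $\Pi^\circ$ is at most $c$ and at most the charge of $\Pi$. The two transcripts agree unless the charge of $\Pi$ exceeds $c$. By Markov's inequality,

$$\mathbb P\big(\Pi^\circ(X)\ne\Pi(X)\big)\le128\,mW. \tag{8}$$

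*Step 2: construct the simulated transcript.* Using fresh randomness for each $j$, draw a ghost

$$G_j\sim\prod_i\mathrm{Law}(X_{i,\le t_j}\mid M_j).$$

We construct a transcript $\tau_j$ and a map $y_j$ on inputs, both determined by $G_1,\dots,G_j$. The map acts on each agent separately, and it reads and changes only measurements through step $t_j$. For every input $x$, running $\Pi^\circ$ on $y_j(x)$ will produce $\tau_j$ through step $t_j$.

Start with the identity map $y_0$ and the empty transcript. Given $y_{j-1}$ and $\tau_{j-1}$, define $\mathcal Q_j$ on measurements $z$ through step $t_j$ as follows: start from $\tau_{j-1}$ and run block $j$ of $\Pi^\circ$ on $y_{j-1}(z)$. This is a protocol because $y_{j-1}$ acts on agents separately.

Let $s_j$ and $\Phi_j$ be the maps of Lemma 5 for $\mathcal Q_j$, extended to leave later measurements unchanged. Set

$$\tau_j=(\tau_{j-1},\mathcal Q_j(G_j)),\qquad y_j=y_{j-1}\circ s_j^{G_j}.$$

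The first statement of Lemma 5 gives the required property. Put $\tau=\tau_m$ and $Y_j=y_j(X)$. Then $\tau=\Pi^\circ(Y_m)$, although $\tau$ is a function of the ghosts alone.

*Step 3: compare the modified data with real data.* Let $b_j$ be the number of broadcasts in block $j$ of $\tau$, and put $(X',G_j')=\Phi_j(X,G_j)$.

Given $M_j$, the earlier ghosts $G_{<j}$ are independent of $(\theta,X)$. By Lemma 1 and (1), Lemma 5 applies conditionally on $(M_j,G_{<j})$, with $Z=X_{\le t_j}$. Given $\theta$, the later measurements are independent of all these variables, so appending them does not change the distance. Average over the conditioning and discard $M_j$ to obtain

$$H^2\big((\theta,X',G_{<j},G_j'),(\theta,X,G_{<j},G_j)\big)\le h_j^2:=32V_j\,\mathbb E b_j+16\eta. \tag{9}$$

Write $\omega_j=(X,G_1,\dots,G_j)$. We claim that the law of $(\theta,Y_j,\omega_j)$ is within Hellinger distance $h_1+\dots+h_j$ of a law

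$$\nu_j(d\theta,dy,d\omega)=P(d\theta,dy)\,\kappa_j(y,d\omega),$$

where the kernel $\kappa_j$ does not depend on $\theta$. This holds for $j=0$ with $\omega=y$.

For the induction step, let $\Psi$ map $(x,g_{<j},g_j)$ to $y_{j-1}(x)$ together with the tuple obtained by applying $\Phi_j^{-1}$ to $(x,g_j)$ and retaining $g_{<j}$. Then

$$\Psi(X',G_{<j},G_j')=(Y_j,\omega_j).$$

By (9), $(\theta,Y_j,\omega_j)$ is within $h_j$ of $(\theta,\Psi(X,G_{<j},G_j))$.

The latter variable is obtained from $(\theta,Y_{j-1},\omega_{j-1})$ by keeping the first two coordinates, drawing $G_j$ given $\omega_{j-1}$, and applying $\Phi_j^{-1}$. This operation does not consult $\theta$, since the ghosts are independent of $\theta$ given $X$. Applying it to $\nu_{j-1}$ defines a law $\nu_j$ of the required form. Contraction and the triangle inequality prove the claim.

*Step 4: bound the charge of the simulation.* Let $h=\sum_jh_j$. By Cauchy–Schwarz,

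$$h^2\le32m\,\mathbb E[\operatorname{charge}(\tau)]+16m^2\eta.$$

The charge of $\Pi^\circ$ lies in $[0,c]$, and $H(Y_m,X)\le h$. Applying $a\le2b+2(\sqrt a-\sqrt b)^2$ to the two densities gives

$$\mathbb E[\operatorname{charge}(\tau)]\le2W+2ch^2.$$

Since $64mc=1/2$, it follows that $h^2\le128mW+32m^2\eta$.

Let $\mu$ be the law of $(\theta,Y_m,\omega_m,\tau)$. Let $\nu$ be $\nu_m$ with the extra coordinate $\tau=\Pi(y)$. Using $\Pi^\circ(y)$ for that coordinate would give a law within $h$ of $\mu$. Hence (8) yields

$$H^2(\mu,\nu)\le2h^2+2\cdot256\,mW\le\Delta. \tag{10}$$

Taking the marginals on $(\theta,\tau)$ proves (6).

*Step 5: pass to KL error.* Write $\xi=(y,\omega,\tau)$, and define

$$r_\tau=(1-\eta)\,p(\cdot\mid\Pi(X)=\tau)+\eta\pi,$$

$$Q(d\theta,d\xi)=r_\tau(d\theta)\,\big((1-\eta)\nu+\eta\mu\big)(d\xi).$$

Any fixed version of the conditional distribution may be used.

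Under $\nu$, the law of $\theta$ given $\xi$ is $p(\cdot\mid X=y)$. Keeping the first term of each mixture gives

$$D_{\rm KL}(\nu\|Q)\le e_t^*-2\log(1-\eta)\le e_t^*+4\eta.$$

Under $\mu$, the law of $\theta$ given $\xi$ is $p(\cdot\mid X)$, where $X$ is the first component of $\omega$. Keeping the second term of each mixture and using (1) gives $\mathbb E_\mu[d\mu/dQ]\le e^L/\eta^2$.

Finally, $r_\tau$ is an estimate formed from $M_m$ and independent randomness. By the chain rule,

$$I(\theta;X\mid M_m)\le\mathbb E D_{\rm KL}\big(p(\cdot\mid X)\|r_\tau\big)\le D_{\rm KL}(\mu\|Q).$$

Lemma 3 with $\sqrt B=e^L/\eta^3$, together with (10), proves (7). ∎

The ghosts are used only in the analysis. The agents never construct them and need not know the competitor.

## 5 MULTISCALE VoI BASED DISTRIBUTED SENSING (M-VoIDS)

### 5.1 Algorithm and Guarantee

Withholding information of value $V$ for $2^j$ steps costs roughly $2^jV$. This suggests using the threshold $\lambda/2^j$ once every $2^j$ steps. Lowering the threshold gradually within a step lets valuable messages go first, and these may make other messages unnecessary.

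Choose an integer $n$ such that

$$2^n\ge4T\max\{1,(1+L)/\lambda\}. \tag{11}$$

With $\eta=2^{-n}$, this ensures $T\eta\le\min\{1,\lambda\}/4$.

**Algorithm 2** M-VoIDS$(\lambda,n)$

1. Draw a shared shift $s$ uniformly from $\{0,\dots,2^n-1\}$.
2. For $t=1,\dots,T$:
   - Each agent adds its new measurement to its buffer.
   - Let $a$ be the largest integer such that $2^a$ divides $t+s$.
   - For $j=-n,-n+1,\dots,a$, run Sweep$(\lambda2^{-j})$.

Up to the shift, the final thresholds of successive steps are

$$\lambda,\ \lambda/2,\ \lambda,\ \lambda/4,\ \lambda,\ \lambda/2,\ \lambda,\ \lambda/8,\ \dots$$

This sequence does not depend on the prior, the likelihoods or the number of agents.

**Theorem 2** Under Assumptions 1–3 and (11), for every protocol $\Pi$ and every $\delta\in(0,1]$, M-VoIDS satisfies

$$\mathcal E\le(1+\delta)\mathcal E^*+\frac{C(L+n)n^2}{\delta}\,\lambda(\mathcal K^*+1), \tag{12}$$

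$$\mathcal K\le\frac{Cn\,\mathcal E^*}{\lambda}+C(L+n)n^3(\mathcal K^*+1). \tag{13}$$

Consequently,

$$\mathcal E+\lambda\mathcal K\le C(L+n)n^3(\mathrm{OPT}+\lambda). \tag{14}$$

If $\Pi$ makes at most $k$ expected broadcasts in each step, then at every step

$$e_t\le(1+\delta)e_t^*+\frac{C(L+n)n^2}{\delta}\,\lambda\Big(k+\frac1T\Big). \tag{15}$$

**Proof** First fix $s$ and write $u=t+s$, so that $u<2^{n+1}$. For a set $B$ of shifted times, let $K(B)$ be the expected number of broadcasts of $\Pi$ in $B$. Times outside the run contribute zero. A dyadic interval is a set of integers of the form $(r2^a,(r+1)2^a]$.

*Error after a sweep.* Suppose $j\ge0$ and $2^j$ divides $u$. Split $(0,u-2^j]$ into dyadic intervals of decreasing length, according to the binary expansion of $u-2^j$. Append $(u-2^j,u]$, and call the resulting partition $\mathcal D(u,j)$. It has at most $n+1$ intervals. Discard those that end before the run begins.

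Each remaining interval $B$, other than the last, ends at a step whose final threshold is $\lambda/|B|$. For the last interval, sweep $j$ at time $u$ has that threshold. By Lemma 4, Theorem 1 therefore applies with

$$W(u,j)=\lambda\sum_{B\in\mathcal D(u,j)}\frac{K(B)}{|B|}.$$

For $j<0$, use $\mathcal D(u,0)$ with its last threshold replaced by $\lambda2^{-j}$. The corresponding charge satisfies

$$W(u,j)\le W(u,0)+\lambda2^{-j}K(\{u\}). \tag{16}$$

Let $e(u,j)$ be the error after sweep $j$, and put $\Gamma=C(L+n)n$. Apply $(x+y)^2\le(1+\delta)x^2+(1+1/\delta)y^2$ in (7) to obtain

$$e(u,j)\le(1+\delta)e_t^*+\frac\Gamma\delta\big(W(u,j)+n\eta\big). \tag{17}$$

*Counting intervals.* Fix $j\ge0$. If $B\in\mathcal D(u,j)$, then $|B|\ge2^j$ and $\max B\le u\le\max B+|B|$. So $B$ occurs for at most $2|B|/2^j$ multiples $u$ of $2^j$. Each time belongs to $n+1$ dyadic intervals of length at most $2^n$. Hence

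$$\sum_{u:\,2^j\mid u}2^jW(u,j)\le2(n+1)\lambda\mathcal K^*. \tag{18}$$

*Total error.* Every step includes sweep 0, and further sweeps cannot increase its error. Summing (17) with $j=0$, and using (18) and $T\eta\le\lambda$, gives (12). Under the hypothesis of (15), $W(u,0)\le(n+1)\lambda k$, which gives (15).

*Broadcasts.* By Lemma 4, sweep $j>-n$ makes at most $2^je(u,j-1)/\lambda$ expected broadcasts. Use (17) with $\delta=1$ and consider three cases.

(i) Sweep $-n$ starts with error at most $L$ and has threshold $\lambda2^n$. Over all steps, these sweeps make at most $TL/(\lambda2^n)\le1$ expected broadcasts.

(ii) For $-n<j\le0$, (16) bounds the expected count in one sweep by

$$\frac{2^j}{\lambda}\Big(2e_t^*+\Gamma W(u,0)+\Gamma n\eta\Big)+2\Gamma K(\{u\}).$$

Since $\sum_{j\le0}2^j=2$, summing and using (18) gives at most $4\mathcal E^*/\lambda+C\Gamma n(\mathcal K^*+1)$.

(iii) For a fixed $1\le j\le n$, the total expected count is at most

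$$\frac1\lambda\sum_{u:\,2^j\mid u}2^j\Big(2e_t^*+\Gamma n\eta+\Gamma W(u,j-1)\Big).$$

By (18) at level $j-1$, the last term contributes at most $4(n+1)\Gamma\mathcal K^*$. Now average over $s$. Each step is included with probability $2^{-j}$, so the other terms contribute at most $2\mathcal E^*/\lambda+\Gamma n$.

Summing over $j$ and adding the three cases proves (13). Combining (12) and (13), and taking the infimum over $\Pi$, proves (14). ∎

Varying the price allows M-VoIDS to approach any positive achievable error.

**Corollary 1** Under Assumptions 1–3, let $\Pi$ have $\mathcal E^*>0$, and let $\delta\in(0,1]$. There are $\lambda>0$ and

$$n=O\big(\log(2+T+L+\mathcal K^*+1/\mathcal E^*+1/\delta)\big)$$

for which M-VoIDS satisfies

$$\mathcal E\le(1+2\delta)\mathcal E^*,\qquad \mathcal K\le C\delta^{-2}(L+n)n^3(\mathcal K^*+1).$$

**Proof** With the constant from (12), take $\lambda=\delta^2\mathcal E^*/[C(L+n)n^2(\mathcal K^*+1)]$. The right side of (11) then grows polynomially in $n$, so (11) holds for some $n$ of the stated order. Substitute into (12) and (13). ∎

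This makes the motivation for censoring precise. If a few broadcasts per step suffice under some protocol, the VoI test needs only that number times the factor above. The network size enters the factor only through $L$ and the logarithm $n$.

### 5.2 Computation

The sets $R_i$ can be complicated, but their probabilities can be estimated by simulation. In the next theorem, real arithmetic, logarithms and sampling from a given table count as elementary operations.

**Theorem 3** Suppose Assumptions 1–3 hold, $\Theta$ is finite, and each measurement takes at most $A$ values. Let the prior and likelihoods be given as tables, and take $L=\log|\Theta|$. There is an implementation of M-VoIDS whose output distributions and broadcasts satisfy Theorem 2, with a larger absolute constant. Its number of operations is polynomial in $N$, $|\Theta|$, $A$ and $2^n$. For the least $n$ satisfying (11), this is polynomial in $N,|\Theta|,A,T$ and $1+1/\lambda$.

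**Proof** Let $S$ bound the total number of polls and sweep endings. It is polynomial in $N$ and $2^n$. Throughout, $R_k$, $\rho_k$, $q$ and $p_i$ denote the exact quantities for the tests actually implemented.

*Estimating the posteriors.* At each poll and sweep ending, use shared coins to sample buffers under each $\theta$, and replay the stored tests to check membership in $R_k$. Subtract $\zeta$ from the empirical frequency and truncate at zero. By Hoeffding's inequality, $O(\zeta^{-2}\log(N|\Theta|/\zeta))$ samples per pair $(k,\theta)$ give

$$\rho_k-2\zeta\le\hat\rho_k\le\rho_k$$

for all $k$ and $\theta$, with probability at least $1-\zeta$. Use these estimates in (4) to define $\hat q$ and $\hat p_i$. If a normalizer vanishes, use the uniform distribution.

Reweighting a distribution by a function $f\in[0,1]$ moves it by at most $1-\mathbb Ef$ in total variation. The expected total variation error of each of $\hat q,\hat p_i$ is therefore at most

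$$\zeta+2\zeta\sum_k\mathbb E[1/\rho_k(\theta)].$$

Each expectation in this sum is at most $S+1$. To see this, fix a candidate slot for agent $k$'s last broadcast, including the possibility that there was none. Condition on $\theta$, all coins, the other agents' data, and agent $k$'s data through that slot. If $k$ stays silent afterwards, the transcript and the set $R_k$ are determined. This silence has probability $\rho_k(\theta)$, so each candidate contributes at most 1.

By Markov's inequality and a union bound, for any $\beta\in(0,1)$ we can take $1/\zeta$ polynomial in $N,S,1/\beta$ so that, with probability at least $1-\beta$, all total variation errors in the run are at most $\beta$. Call this the good event.

*The test.* Put $\alpha=\eta^2/100$, and let $p^\circ$ be the mixture of $p$ with weight $\alpha$ on the uniform distribution. A polled agent with a nonempty buffer broadcasts if $D_{\rm KL}(\hat p_i^\circ\|\hat q^\circ)>V$. The output at each step is $\hat q^\circ$.

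By (11), every threshold satisfies $V\ge\eta^2$. On distributions with all masses at least $\alpha/|\Theta|$, KL divergence is Lipschitz in total variation with constant $O(|\Theta|/\alpha)$. Take $\beta=\eta^4/(CN|\Theta|)$. On the good event, the test statistic is then within $V/2$ of $D_{\rm KL}(p_i^\circ\|q^\circ)$.

On that event, a broadcast implies $v_i>V/2$, by convexity of KL divergence. An agent that would stay silent satisfies

$$H(p_i,q)\le\sqrt{3V/2}+2\sqrt{2\alpha}\le\sqrt{3V}.$$

The proof of Lemma 4 now shows that each sweep ends $(3V,2\eta)$-quiet and makes at most $2e^-/V+N\beta$ expected broadcasts.

Using $\hat q^\circ$ in place of $q$ adds

$$\mathbb E D_{\rm KL}(q\|\hat q^\circ)\le2\alpha+O(\beta|\Theta|/\alpha)\le\eta$$

to each step's error. Outside the good event, this uses the bound $\log(|\Theta|/\alpha)$. These changes affect only the constants in the proof of Theorem 2. ∎

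## 6 EVALUATION ON TWO CONSTRUCTED NETWORKS

In both examples, $n$ is the least integer satisfying (11).

### 6.1 Fixed Thresholds Lose a Polynomial Factor

By *fixed-threshold censoring* we mean running Sweep$(V)$ at every step with the same $V$. The threshold may be tuned to the model.

**Theorem 4** For every $T=r^3$ with integer $r\ge2$, there are a model with $|\Theta|=2$ and a price $\lambda$ for which every fixed threshold has cost $\Omega(T^{1/3})(\mathrm{OPT}+\lambda)$. On the same model, M-VoIDS has cost $O(\log^4T)(\mathrm{OPT}+\lambda)$.

**Proof** Let $\theta$ be uniform on $\{-1,1\}$, and put $\gamma=1/(100T)$ and $\lambda=r^2\gamma^2$. A measurement of strength $b$ takes values $x=\pm1$ with probability $(1+b\theta x)/2$. One *fast* agent receives a measurement of strength $\gamma$ at every step. Each of $r^2$ *slow* agents receives one measurement of strength $\gamma/10$ at step 1 and nothing afterwards.

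For these strengths, a log-likelihood ratio has magnitude between $2b$ and $2.01b$. Every centralized posterior, and hence every mixture of them, has log-odds in $[-0.03,0.03]$. By Taylor's theorem, two such distributions with log-odds difference $d$ have KL divergence between $0.12d^2$ and $0.125d^2$.

Let the slow agents broadcast at step 1, and the fast agent every $r$ steps. This uses $2r^2$ broadcasts. The unsent log-likelihood ratio has second moment at most $5r\gamma^2$, so each step has error at most $r\gamma^2$. Thus $\mathrm{OPT}+\lambda\le4r^4\gamma^2$.

Suppose $V\ge\gamma^2/10$. A slow agent's VoI is below $V$ for both values of its measurement. By induction it never broadcasts, and its silence reveals nothing. The transcript depends only on the fast agent's data and the coins. Given $\theta$, the total log-likelihood ratio of the slow agents has variance $\Omega(r^2\gamma^2)$. Every step therefore has error $\Omega(r^2\gamma^2)$, even if all the fast agent's data are disclosed. The cost is $\Omega(r^5\gamma^2)$.

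Suppose $V<\gamma^2/10$. A buffer holding one fresh fast measurement has VoI at least $0.48\gamma^2>V$. By Lemma 4, with probability at least $1-T\eta\ge3/4$, no sweep ends with a VoI above $V$. On that event the fast agent broadcasts at every step. The cost is again $\Omega(\lambda T)=\Omega(r^5\gamma^2)$.

The ratio is $\Omega(r)$ in both cases. Since $L=\log2$ and $n=O(\log T)$, the last claim follows from (14). ∎

### 6.2 The Dependence on Information Is Nearly Tight

The next example uses a weakly informative pointer to valuable data, in the spirit of the lower bound in [10].

**Theorem 5** There are finite models with $T=1$, $\lambda=1$ and arbitrarily large $L=\log|\Theta|$ such that $\mathrm{OPT}\le2$, while M-VoIDS makes $\Omega(L/\log L)$ expected broadcasts.

**Proof** Let $r\ge3$ and $b=\lceil4r\log_2r\rceil$. Take $\theta=(J,U)$ uniform on $\{1,\dots,r\}\times\{0,1\}^b$, so that $L$ is of order $r\log r$. Agent 0 observes $J$. Agent $i\in\{1,\dots,r\}$ observes $U$ if $J=i$, and an independent uniform string otherwise. Broadcasts by agent 0 and then agent $J$ give zero error.

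The $r$ strings are independent and uniform, and are jointly independent of $J$. Given any subset of them, agent 0 has VoI $\log r$. An undisclosed string changes the conditional law of $U$ only when $J$ points to it, so it has VoI $(b\log2)/r\ge4\log r$. These values do not depend on the observations. Silence is therefore uninformative until agent 0 broadcasts.

One sweep has its threshold in $[\log r,2\log r)$. Agent 0 is silent through the end of that sweep. By Lemma 4, the expected number of other agents that have not broadcast by then is at most $\eta$. Hence $\mathcal K\ge r-1$. ∎

### 6.3 Comparison of Performance

Table 1 summarizes the results under Assumptions 1–3.

**Table 1.** Cost divided by $\mathrm{OPT}+\lambda$

| Algorithm | Models | Ratio |
|---|---|---|
| M-VoIDS | all | $O((L+n)n^3)$ |
| M-VoIDS | those of Theorem 4 | $O(\log^4T)$ |
| Best fixed threshold | those of Theorem 4 | $\Omega(T^{1/3})$ |
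| M-VoIDS | those of Theorem 5 | $\Omega(L/\log L)$ |

## 7 CONCLUSION

For a static parameter and conditionally independent measurements with known laws, a local VoI test competes with every interactive broadcast protocol. Apart from the price of one broadcast, the loss is at most linear in the information bound $L$, up to logarithmic factors. One dyadic threshold pattern achieves this on all such models, whereas a fixed threshold can lose a power of the horizon.

The guarantee counts broadcasts and not bits. It also relies on polynomially many free silent slots per step, and neither the constants nor the powers of $n$ have been optimized. Theorem 5 limits M-VoIDS only, so another efficient algorithm might avoid the factor $L$. Comparable guarantees with few slots, with unknown sensor models, or for the current state of a dynamic system remain open.

## References

[1] B. Mu, G. Chowdhary, and J. P. How, "Efficient distributed sensing using adaptive censoring-based inference," *Automatica*, vol. 50, 2014.

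[2] C. Rago, P. Willett, and Y. Bar-Shalom, "Censoring sensors: A low-communication-rate scheme for distributed detection," *IEEE Transactions on Aerospace and Electronic Systems*, vol. 32, 1996.

[3] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "Asymptotic performance of a censoring sensor network," *IEEE Transactions on Information Theory*, vol. 53, 2007.

[4] M. Cetin, L. Chen, J. Fisher III, A. Ihler, R. Moses, M. Wainwright, and A. Willsky, "Distributed fusion in sensor networks," *IEEE Signal Processing Magazine*, vol. 23, 2006.

[5] G. Battistelli, L. Chisci, L. Gao, and D. Selvi, "Event-triggered distributed Bayes filter," arXiv:1902.09825, 2019.

[6] M. Calvo-Fullana and J. P. How, "Distributed filtering with value of information censoring," arXiv:2204.00474, 2022.

[7] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Transactions on Automatic Control*, vol. 56, 2011.

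[8] T. Soleymani, J. S. Baras, S. Hirche, and K. H. Johansson, "Value of information in feedback control: Global optimality," arXiv:2103.14012, 2021.

[9] A. Krause and C. Guestrin, "Near-optimal nonmyopic value of information in graphical models," in *Uncertainty in Artificial Intelligence*, 2005.

[10] Y. Chen, S. H. Hassani, A. Karbasi, and A. Krause, "Sequential information maximization: When is greedy near-optimal?" in *Conference on Learning Theory*, 2015.

[11] Y. Kong and G. Schoenebeck, "False consensus, information theory, and prediction markets," arXiv:2206.02993, 2022.

[12] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," in *APPROX–RANDOM*, 2009.

[13] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *ACM Symposium on Theory of Computing*, 2016.

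[14] D. R. Dooly, S. A. Goldman, and S. D. Scott, "On-line analysis of the TCP acknowledgment delay problem," *Journal of the ACM*, vol. 48, 2001.

[15] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Information Processing Letters*, vol. 47, 1993.

[16] P. Diaconis, K. Khare, and L. Saloff-Coste, "Gibbs sampling, exponential families and orthogonal polynomials," *Statistical Science*, vol. 23, 2008.

[17] W. H. Wong and X. Shen, "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *Annals of Statistics*, vol. 23, 1995.
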